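\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Zd}{\mathbb Z^d}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\un}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\CB}{\mathrm{CB}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diam}{diam}

\title{A sharp concentration threshold for uniqueness\\ of equilibrium states in lattice systems}
\author{Claude}
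\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study shift-invariant uniformly summable potentials on $S^{\Zd}$, with $S$ finite. Chazottes, Moles, Redig and Ugalde proved that an equilibrium state with Gaussian concentration is unique. We determine how far this hypothesis can be weakened. Consider the potentials for which a cube of volume $v$ interacts with its complement with energy $O(\phi(v))$. Under monotonicity conditions on $\phi$ and $\psi$, concentration with tails $\exp(-c\,\psi(u))$ forces uniqueness of the equilibrium state throughout this class if and only if $\psi(u)/\phi(u^2)$ is unbounded. For finite-range potentials in dimension $d\ge2$, tails $\exp(-cu^\rho)$ therefore suffice exactly when $\rho>2-2/d$. The three-dimensional Ising gauge theory at low temperature meets the new condition and violates the Gaussian one. In dimensions one and two, for potentials that decay fast enough, every exponent above the threshold gives uniqueness among all Gibbs measures.
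\end{abstract}

\tableofcontents

\section{Introduction and main result}

A concentration inequality bounds the fluctuations of a function of many random variables in terms of its sensitivity to each of them, with constants that do not depend on their number. For a lattice system at equilibrium, the strength of such an inequality carries information on the phase diagram. If a second phase is available, a droplet of it costs only a boundary energy, while it changes extensive observables in proportion to its volume.

Let $\Omega=S^{\Zd}$, with $S$ finite and $d\geq1$. Write $\delta_x(F)$ for the oscillation of a local function $F$ at the site $x$, and $\|\delta(F)\|_2^2=\sum_x\delta_x(F)^2$. We call \emph{profile} a nondecreasing function $\psi:[1,\infty)\to(0,\infty)$ such that $\psi(u)/u^2$ is nonincreasing. A probability measure $\mu$ satisfies the concentration bound $\CB(\psi)$ if there are $C,c>0$ such that
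\begin{equation}\label{eq:CB}
\mu\big\{|F-\E_\mu F|\ge u\big\}\le C\e^{-c\psi(u)}
\quad\text{for all $u\ge1$ and all local $F$ with }\|\delta(F)\|_2\le1 .
\end{equation}
The Gaussian concentration bound (GCB) corresponds to $\psi(u)=u^2$. It holds under Dobrushin's condition \cite{Kul}. Chazottes, Moles, Redig and Ugalde \cite{CMRU} showed that an equilibrium state of a shift-invariant uniformly summable potential which satisfies GCB is the only equilibrium state. Chazottes and Redig \cite{CR} extended this to more general spin spaces and made it quantitative. Chazottes, Collet and Redig \cite{CCR} showed that a thermodynamic version of the Gaussian bound is enough. Chazottes, Gallo and Takahashi \cite{CGT} derived GCB from finitary codings in the uniqueness regimes of several classical models, and observed that it implies the Bernoulli property.

In all these uniqueness criteria the hypothesis is Gaussian. Some restriction on $\psi$ is needed, since the phases of the low-temperature Ising model satisfy $\CB(u^\rho)$ for some $\rho\in(0,1)$ \cite{CCKR}. This leads to the following question.
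\begin{quote}
For which profiles $\psi$ does $\CB(\psi)$ force the equilibrium state to be unique?
\end{quote}
The answer depends on the \emph{boundary energy} of the potential $\Phi$,
\begin{equation}\label{eq:bn}
b_n(\Phi)=\sum_{A:\ A\cap\Lambda_n\ne\emptyset,\ A\not\subset\Lambda_n}\|\Phi_A\|_\infty,
\qquad \Lambda_n=[-n,n]^d\cap\Zd .
\end{equation}
We measure its growth by a \emph{rate}. By this we mean a function $\phi:[1,\infty)\to[1,\infty)$ with $\phi(1)=1$, $\phi(v)=o(v)$ and
\begin{equation}\label{eq:rate}
\lambda^{\alpha}\phi(v)\le\phi(\lambda v)\le\lambda\,\phi(v)\qquad(\lambda,v\ge1),
\end{equation}
where $\alpha=1-1/d$ if $d\ge2$, and $\alpha$ is some positive number if $d=1$. Thus rates range from surface order to just below volume order. Every shift-invariant uniformly summable potential satisfies $b_n(\Phi)=O(\phi(|\Lambda_n|))$ for some rate $\phi$.

\begin{maintheorem}
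Let $d\ge1$, let $\phi$ be a rate and let $\psi$ be a profile.
\begin{enumerate}
\item[(a)] Suppose that $\psi(u)/\phi(u^2)$ is unbounded. Let $\Phi$ be a shift-invariant uniformly summable potential with $b_n(\Phi)=O(\phi(|\Lambda_n|))$. If some Gibbs measure for $\Phi$ satisfies $\CB(\psi)$, then $\Phi$ has exactly one equilibrium state. This state is tail trivial and has the blowing-up property.
\item[(b)] Suppose that $\psi(u)/\phi(u^2)$ is bounded. Then there is a shift-invariant summable ferromagnetic pair potential on $\{-1,+1\}^{\Zd}$, with $b_n(\Phi)=O(\phi(|\Lambda_n|))$, which has two distinct ergodic equilibrium states satisfying $\CB(\psi)$. If $d\ge2$ and $\phi(v)=v^{1-1/d}$, it can be chosen of finite range.
\end{enumerate}
\end{maintheorem}

The theorem of \cite{CMRU} is contained in the case $\psi(u)=u^2$ of (a). Say that $\psi$ \emph{forces uniqueness} in a class of potentials if, for every finite $S$ and every potential of the class, an equilibrium state satisfying $\CB(\psi)$ is the only equilibrium state.

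\begin{corollary}\label{cor:main}
The following statements hold for shift-invariant uniformly summable potentials.
\begin{enumerate}
\item[(i)] Let $d\ge2$. A profile $\psi$ forces uniqueness in the class of finite-range potentials if and only if $\psi(u)/u^{2-2/d}$ is unbounded.
\item[(ii)] For each potential, some profile $\psi(u)=o(u^2)$ forces uniqueness.
\item[(iii)] A profile forces uniqueness in the class of all potentials if and only if $\inf_u\psi(u)/u^2>0$.
\end{enumerate}
\end{corollary}

The weaker hypothesis covers more models, even in finite range. We show that the three-dimensional Ising gauge theory at low temperature satisfies $\CB(u^\rho)$ for every $\rho<2$, and does not satisfy GCB (Theorem~\ref{thm:gauge}).

The authors of \cite{CMRU} expected GCB to imply tail triviality, and even uniqueness among all Gibbs measures. Part (a) gives the first property for equilibrium states. Under GCB and an additional decay condition on the potential, it can also be obtained by combining \cite{CGT} and \cite{dHS}. We obtain the second property in low dimension, at the exponents given by the Main Theorem. Let
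\[
\tau(r)=\sum_{A\ni0,\ \diam A\ge r}\|\Phi_A\|_\infty .
\]

\begin{theorem}\label{thm:low}
Let $\Phi$ be shift invariant and uniformly summable, and let $\rho\le2$. Assume one of the following:
\begin{enumerate}
\item[(i)] $d=1$, $\tau(r)=O(r^{-s})$ for some $s\in[\frac12,1)$, and $\rho>2-2s$;
\item[(ii)] $d=2$, $\sum_{r\ge1}\tau(r)<\infty$, and $\rho>1$.
\end{enumerate}
If a Gibbs measure for $\Phi$ satisfies $\CB(u^\rho)$, then it is the only Gibbs measure for $\Phi$. The statement is false for $\rho=2-2s$ in (i) and for $\rho=1$ in (ii).
\end{theorem}

Let us describe the proofs and their sources. Part (a) is short. A change of boundary condition changes probabilities in $\Lambda_n$ by a factor at most $\e^{4b_n}$. This classical fact underlies the surface-order lower bounds for large deviations \cite{Sch,FO}, and we play it against \eqref{eq:CB}.

Most of the work goes into (b), where \eqref{eq:CB} must be proved for all local functions and with exactly the order $\phi(u^2)$. We use the clusters on which two independent copies of a ferromagnet can be exchanged, as in \cite{CMR,She}. A moment inequality reduces concentration to a bound on the total size of finitely many such clusters. We obtain this bound from a Peierls argument on the graph of dyadic cubes, which treats all rates at once, and from a tree expansion in the spirit of \cite{AN}. Hierarchical blocks and multiscale contours for long-range models go back to Dyson \cite{Dys} and to Fr\"ohlich and Spencer \cite{FS}.

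Theorem~\ref{thm:low} uses relative entropy with logarithmic weights, a device familiar from the study of low-dimensional systems \cite{BLP,FP}. For the gauge theory we use a lattice version of the deformation argument of Federer and Fleming \cite{FF}.

Our examples are all at sufficiently low temperature. For $d\ge3$ we prove no uniqueness statement for Gibbs measures that are not shift invariant.

\section{Setting}

Distances and diameters in $\Zd$ refer to the norm $\|x\|=\max_i|x_i|$. The shifts are denoted by $\theta_x$, and $\mathfrak B_\Lambda$ is the $\sigma$-algebra generated by the spins in $\Lambda$. A function is local if it is $\mathfrak B_\Lambda$-measurable for a finite $\Lambda$. Its oscillation at $x$ is
\[
\delta_x(F)=\sup\big\{|F(\omega)-F(\omega')|:\ \omega_y=\omega'_y\text{ for all }y\ne x\big\},
\]
and $\|\delta(F)\|_1=\sum_x\delta_x(F)$. We write $\mathrm{Lip}_n$ for the set of $\mathfrak B_{\Lambda_n}$-measurable functions with $\delta_x(F)\le1$ for all $x$. These are the $1$-Lipschitz functions for the Hamming distance on $S^{\Lambda_n}$. The letters $C,c$ denote positive constants that may change from line to line.

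\begin{definition}[Gaussian concentration bound]
A probability measure $\mu$ satisfies GCB if there is $D>0$ such that $\E_\mu\exp(F-\E_\mu F)\le\exp(D\|\delta(F)\|_2^2)$ for all local $F$.
\end{definition}

By Markov's inequality, GCB implies $\CB(u^2)$, and hence $\CB(\psi)$ for every profile $\psi$. The next notion is taken from Marton and Shields \cite{MS}.

\begin{definition}[Blowing-up property]
A probability measure $\mu$ has the blowing-up property if for every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $n$. Whenever $A\subset S^{\Lambda_n}$ has probability at least $\e^{-c|\Lambda_n|}$, its Hamming neighborhood of radius $\varepsilon|\Lambda_n|$ has probability at least $1-\varepsilon$.
\end{definition}

We use McDiarmid's inequality \cite[Theorem 6.2]{BLM}: a function $G$ of independent variables, with oscillations at most $c_j$, satisfies $\PP(|G-\E G|\ge u)\le2\exp(-2u^2/\sum_jc_j^2)$.

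\section{Gibbs measures and equilibrium states}

\subsection{Potentials and boundary energy}

We refer to \cite{Geo,FV} for background. All potentials $\Phi=(\Phi_A)$ are shift invariant and uniformly summable, that is, $\sum_{A\ni0}\|\Phi_A\|_\infty<\infty$. The Gibbs distribution in a finite set $\Lambda$ with boundary condition $\eta$ is
\[
\gamma_\Lambda(\omega|\eta)=\frac1{Z_\Lambda(\eta)}\exp\Big(-\sum_{A\cap\Lambda\ne\emptyset}\Phi_A(\omega_\Lambda\eta_{\Lambda^c})\Big),
\]
and $\gamma_\Lambda(F|\eta)$ is the corresponding expectation. Gibbs measures are the probability measures having these conditional distributions. Equilibrium states coincide with shift-invariant Gibbs measures, and there is at least one.

Changing $\eta$ changes the energy in $\Lambda_n$ by at most $2b_n$, where $b_n=b_n(\Phi)$. Therefore
\begin{equation}\label{eq:compare}
\gamma_{\Lambda_n}(\omega|\eta)\le\e^{4b_n}\gamma_{\Lambda_n}(\omega|\eta')\qquad\text{for all }\omega,\eta,\eta'.
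\end{equation}
Moreover,
\[
b_n\le\sum_{x\in\Lambda_n}\tau(n+1-\|x\|)\le 2d\,f(|\Lambda_n|),
\qquad f(v)=v^{1-1/d}\Big(1+\int_0^{v^{1/d}}\tau(r)\,\mathrm dr\Big).
\]
Since $f(v)/v$ decreases to $0$, Lemma~\ref{lem:major} provides a rate $\phi$ with $b_n=O(\phi(|\Lambda_n|))$, as announced. For a finite-range potential in dimension $d\ge2$ one can take $\phi(v)=v^{1-1/d}$.

\subsection{Examples}

\subsubsection{Ferromagnets}\label{sec:ferro}

Let $S=\{-1,+1\}$, and let $J:\Zd\to[0,\infty)$ be even and summable, with $J(0)=0$. Consider the pair potential $\Phi_{\{x,y\}}(\sigma)=-\beta J(x-y)\sigma_x\sigma_y$. The measures $\mu^\pm_\Lambda$ with constant boundary conditions converge to ergodic equilibrium states $\mu^\pm$.

To a summable sequence $m=(m_i)_{i\ge0}$ of nonnegative numbers we associate
\[
J_m(x)=\sum_{i\ge0}m_i2^{-id}\,\un_{\{0<\|x\|<2^{i+1}\}},\qquad
\phi_m(v)=\sum_{i\ge0}m_i\min\big(v,\,2^iv^{1-1/d}\big).
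\]
Counting the pairs that cross the boundary of $\Lambda_n$ at each scale shows that the potential with couplings $\beta J_m$ has
\begin{equation}\label{eq:bnm}
b_n=O\big(\phi_m(|\Lambda_n|)\big).
\end{equation}
We consider a long-range case and a short-range case:
\begin{itemize}
\item[(L)] $m_i\ge2^{-is_0}$ for all $i$, where $s_0=d$ if $d\ge2$, and $s_0\in(0,1)$ if $d=1$;
\item[(S)] $d\ge2$, $m_0=1$, and $m_i=0$ for $i\ge1$.
\end{itemize}

\begin{theorem}\label{thm:ferro}
Let $m$ be summable and satisfy (L) or (S). Let $J$ be even and summable with $J\ge cJ_m$ for some $c>0$, and let $\phi$ be a rate with $\phi=O(\phi_m)$. For all sufficiently large $\beta$, the states $\mu^+$ and $\mu^-$ are distinct and satisfy $\CB(\phi(u^2))$.
\end{theorem}

For instance, let $J(x)=\|x\|^{-d-s}$ for $x\neq0$, with $0<s<1$. For $d=1$ this is the Dyson model. Take $m_i=2^{-is}$ and $\phi(v)=v^{1-s/d}$. Theorem~\ref{thm:ferro} and part (a) of the Main Theorem show that, at low temperature,
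\[
\mu^+\text{ satisfies }\CB(\psi)\quad\Longleftrightarrow\quad\psi(u)=O(u^{2-2s/d}).
\]
For $s=1$ and $d\ge2$, the condition becomes $\psi(u)=O(u^{2-2/d}\log(1+u))$.

\subsubsection{Ising gauge theory}

Let $d=3$ and $S=\mathbb F_2^3$. Letting the site $x$ carry the edges $\{x,x+e_i\}$, $i=1,2,3$, we view a configuration $\sigma$ as an $\mathbb F_2$-valued function on edges. For a plaquette $P$, let $\curl\sigma(P)$ be the sum of $\sigma$ over the four edges of $P$. In Wegner's model \cite{Weg}, each plaquette with $\curl\sigma(P)=1$ has energy $\beta$.

Let $\mu_N$ be the Gibbs distribution with $\sigma=0$ on the edges that do not meet the open cube $(-N,N)^3$. In multiplicative notation this is a ferromagnet with plus boundary condition. By Griffiths' inequalities, $\mu_N$ converges to a shift-invariant Gibbs measure $\mu$.

\begin{theorem}\label{thm:gauge}
For all sufficiently large $\beta$, this equilibrium state $\mu$ satisfies $\CB(u^\rho)$ for every $\rho\in(0,2)$, and does not satisfy GCB.
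\end{theorem}

The threshold exponent is $4/3$ here, so the Main Theorem applies to $\mu$, while the theorem of \cite{CMRU} does not. The purpose of the example is to separate the two hypotheses. Its proof is given in Appendices~\ref{app:gauge1} and~\ref{app:gauge2}.

\section{Proof of the main result}

\subsection{An abstract result}

Part (a) follows from a statement in which no rate appears.

\begin{theorem}\label{thm:abstract}
Suppose that a Gibbs measure $\mu$ for $\Phi$ satisfies $\CB(\psi)$, and that
\begin{equation}\label{eq:hyp}
\limsup_{n\to\infty}\frac{\psi(|\Lambda_n|^{1/2})}{1+b_n(\Phi)}=\infty .
\end{equation}
Then $\Phi$ has exactly one equilibrium state, which is tail trivial and has the blowing-up property.
\end{theorem}

Theorem~\ref{thm:abstract} is proved in Section~\ref{sec:unique}, and Theorem~\ref{thm:ferro} in Sections~\ref{sec:swap}--\ref{sec:tree}. We first deduce the Main Theorem and its corollary.

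\begin{proof}[Proof of the Main Theorem]
(a) If $|\Lambda_n|\le u^2\le|\Lambda_{n+1}|$, then
\[
\frac{\psi(u)}{\phi(u^2)}\le3^d\,\frac{\psi(|\Lambda_n|^{1/2})}{\phi(|\Lambda_n|)} .
\]
Hence \eqref{eq:hyp} holds, and Theorem~\ref{thm:abstract} applies.

(b) Lemma~\ref{lem:repr} gives a summable sequence $m$ satisfying (L) with $c\phi\le\phi_m\le C\phi$. If $d\ge2$ and $\phi(v)=v^{1-1/d}$, take instead the sequence (S), for which $\phi_m=\phi$ and $J_m$ has finite range. Apply \eqref{eq:bnm} and Theorem~\ref{thm:ferro} with $J=J_m$. Since $\psi(u)\le C\phi(u^2)$, the bound $\CB(\phi(u^2))$ implies $\CB(\psi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (i), take $\phi(v)=v^{1-1/d}$. For (ii), choose a rate with $b_n=O(\phi(|\Lambda_n|))$ and put $\psi(u)=u\,\phi(u^2)^{1/2}$. In (iii), sufficiency follows from (a). If the infimum is zero, then $\psi(\sqrt v)/v$ decreases to $0$. Lemma~\ref{lem:major} gives a rate with $\psi(u)=O(\phi(u^2))$, and (b) applies.
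\end{proof}

\subsection{Concentration above the threshold implies uniqueness}\label{sec:unique}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
We measure the influence of the boundary by
\[
\kappa_n=\frac1{|\Lambda_n|}\ \sup_{F\in\mathrm{Lip}_n}\ \sup_{\eta,\eta'}\big|\gamma_{\Lambda_n}(F|\eta)-\gamma_{\Lambda_n}(F|\eta')\big| .
\]
Let $V=|\Lambda_n|$, and let $\varepsilon\in(0,1)$ satisfy $\varepsilon^2V\ge1$. A function $F\in\mathrm{Lip}_n$ has $\|\delta(F)\|_2\le\sqrt V$ and $|F-\E_\mu F|\le V$. By \eqref{eq:compare}, \eqref{eq:CB} and the inequality $\psi(\varepsilon\sqrt V)\ge\varepsilon^2\psi(\sqrt V)$,
\[
\gamma_{\Lambda_n}\big(|F-\E_\mu F|\ge\varepsilon V\,\big|\,\eta\big)\le C\exp\big(4b_n-c\varepsilon^2\psi(\sqrt V)\big).
\]
Thus $\kappa_n\le2\varepsilon+2C\exp(4b_n-c\varepsilon^2\psi(\sqrt V))$, and \eqref{eq:hyp} gives
\begin{equation}\label{eq:kappa}
\liminf_{n\to\infty}\kappa_n=0 .
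\end{equation}

\emph{Uniqueness.} Let $\nu$ be an equilibrium state and let $f$ be $\mathfrak B_{\Lambda_k}$-measurable. For any choice of signs, the function $\sum_{x\in\Lambda_{n-k}}\pm f\circ\theta_x$ is $\mathfrak B_{\Lambda_n}$-measurable, with oscillations at most $\|\delta(f)\|_1$. The marginal of $\nu$ on $\Lambda_n$ is a mixture of the measures $\gamma_{\Lambda_n}(\cdot|\eta')$. Hence, for every $\eta$,
\begin{equation}\label{eq:signs}
\sum_{x\in\Lambda_{n-k}}\big|\gamma_{\Lambda_n}(f\circ\theta_x|\eta)-\E_\nu f\big|\le\kappa_n|\Lambda_n|\,\|\delta(f)\|_1 .
\end{equation}
Integrating with respect to any equilibrium state $\nu'$ and using \eqref{eq:kappa}, we get $\E_{\nu'}f=\E_\nu f$. So $\nu'=\nu$.

\emph{Tail triviality.} Let $\mathfrak T$ be the tail $\sigma$-algebra. By shift invariance and Jensen's inequality,
\[
\E_\nu\big|\E_\nu(f|\mathfrak T)-\E_\nu f\big|\le\E_\nu\big|\gamma_{\Lambda_n}(f\circ\theta_x|\cdot)-\E_\nu f\big|
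\]
for all $x$ and $n$. By \eqref{eq:signs} and \eqref{eq:kappa}, the left side is zero for every local $f$. Hence $\nu$ is trivial on $\mathfrak T$.

\emph{Blowing-up.} Fix $\varepsilon\in(0,\frac12)$ and $n$ with $\kappa_n\le\varepsilon$. For large $N$, place in $\Lambda_N$ disjoint translates $Q_1,\dots,Q_k$ of $\Lambda_n$ that cover all but a fraction $\varepsilon$ of it. Under $\nu$, the law of $\omega_{Q_j}$ given the previous blocks is a mixture of the measures $\gamma_{Q_j}(\cdot|\eta)$. By Kantorovich duality it can be coupled to the marginal of $\nu$ on $Q_j$ with mean Hamming distance at most $\varepsilon|\Lambda_n|$.

Doing this successively couples $\omega$ to a configuration $\tilde\omega$ with independent blocks, which we take constant off the blocks. Their Hamming distance in $\Lambda_N$ has mean at most $2\varepsilon|\Lambda_N|$. By the Azuma--Hoeffding inequality, it exceeds $3\varepsilon|\Lambda_N|$ with probability at most $\e^{-2\varepsilon^2k}$. Applying McDiarmid's inequality to $F(\tilde\omega)$, we obtain
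\[
\nu\big\{|F-\E_\nu F|>6\varepsilon|\Lambda_N|\big\}\le3\e^{-2\varepsilon^2k}\qquad(F\in\mathrm{Lip}_N).
\]
Let $F$ be the Hamming distance to a set of probability larger than $3\e^{-2\varepsilon^2k}$. Then $\E_\nu F\le6\varepsilon|\Lambda_N|$, so that $\nu\{F>12\varepsilon|\Lambda_N|\}\le3\e^{-2\varepsilon^2k}$. Since $k\ge|\Lambda_N|/(2|\Lambda_n|)$, the blowing-up property follows.
\end{proof}

\subsection{Small clusters imply concentration}\label{sec:swap}

We turn to Theorem~\ref{thm:ferro}. After rescaling $\beta$ we may assume that $J\ge J_m$, and by symmetry it suffices to treat $\mu^+$. We work with $\mu^+_\Lambda$ for a finite set $\Lambda$. No constant below depends on $\Lambda$.

Let $\sigma,\sigma'$ be independent with law $\mu^+_\Lambda$, and put $\bar\sigma=(\sigma+\sigma')/2$ and $t=(\sigma-\sigma')/2$. Declare each pair $\{x,y\}\subset\Zd$ \emph{open} with probability $1-\e^{-4\beta J(x-y)}$, independently of everything else. An open pair is \emph{active} if $t_xt_y=1$. The \emph{clusters} are the connected components, singletons included, of the graph of active pairs. Let $K(X)$ be the union of the clusters that meet a set $X$.

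We have $\sigma_x\sigma_y+\sigma'_x\sigma'_y=2\bar\sigma_x\bar\sigma_y+2t_xt_y$. Consider the joint law of $\bar\sigma$, $t$ and the set of active pairs, and write $j=\beta J(x-y)$. Apart from a factor depending only on $\bar\sigma$, the pair $\{x,y\}$ contributes the weight
\[
(\e^{2j}-\e^{-2j})\un_{\{t_xt_y=1\}}\quad\text{if it is active},\qquad \e^{-2j|t_xt_y|}\quad\text{otherwise}.
\]
Since $|t_x|=1-|\bar\sigma_x|$, we recover the exchange property of \cite{CMR,She}. Given $\bar\sigma$ and the active pairs, $t$ equals $\epsilon_K|t|$ on each cluster $K$, where the $\epsilon_K$ are independent uniform signs.

\begin{lemma}\label{lem:moment}
For every local $F$ with $\|\delta(F)\|_2\le1$ and every integer $p\ge1$,
\[
\E\big|F(\sigma)-\E F(\sigma)\big|^{2p}\le2^p\sup_{1\le|X|\le p}\E|K(X)|^p .
\]
\end{lemma}

\begin{proof}
Put $a_x=\delta_x(F)$ and $a(K)=\sum_{x\in K}a_x$. We may assume that $\sum_xa_x^2=1$. By Jensen's inequality it suffices to bound $\E G^{2p}$, where $G=F(\sigma)-F(\sigma')$.

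Condition on $\bar\sigma$ and the active pairs. Then $G$ is an odd function of finitely many signs $\epsilon_K$, and its oscillation in $\epsilon_K$ is at most $2a(K)$. Revealing the signs one at a time gives $G=\sum_K\epsilon_Kg_K$, where $g_K$ depends only on the earlier signs and $|g_K|\le a(K)$. The quantity $(y+g)^{2p}+(y-g)^{2p}$ increases with $|g|$. We can therefore replace the $g_K$ by $a(K)$, starting from the last one:
\[
\E_\epsilon G^{2p}\le\E_\epsilon\Big(\sum_K\epsilon_Ka(K)\Big)^{2p}
=\sum_{\mathbf n}\frac{(2p)!}{\prod_K(2n_K)!}\prod_Ka(K)^{2n_K}.
\]
The sum is over the families $\mathbf n=(n_K)$ of nonnegative integers with sum $p$.

Since $2^nn!^2\le(2n)!\le4^nn!^2$, the coefficient is at most $2^p\binom p{\mathbf n}^2$, where $\binom p{\mathbf n}$ is the multinomial coefficient. By Cauchy--Schwarz, $a(K)^2\le|K|\,w_K$ with $w_K=\sum_{x\in K}a_x^2$. By the multinomial formula,
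\[
\binom p{\mathbf n}\prod_K|K|^{n_K}\le\Big(\sum_{K:\,n_K>0}|K|\Big)^p .
\]
Altogether,
\begin{align*}
\E_\epsilon G^{2p}&\le2^p\sum_{\mathbf n}\binom p{\mathbf n}\Big(\prod_Kw_K^{n_K}\Big)\Big(\sum_{K:\,n_K>0}|K|\Big)^p\\
&=2^p\sum_{x_1,\dots,x_p}a_{x_1}^2\cdots a_{x_p}^2\,\big|K(\{x_1,\dots,x_p\})\big|^p .
\end{align*}
Taking expectations proves the lemma.
\end{proof}

\begin{proposition}\label{prop:conc}
Let $\phi$ be a rate. Suppose that for all finite $\Lambda$, all finite nonempty $X$ and all $v\ge1$,
\begin{equation}\label{eq:tail}
\PP\big(|K(X)|\ge v\big)\le\exp\big(2|X|-\phi(v)/3\big).
\end{equation}
Then $\mu^+$ satisfies $\CB(\phi(u^2))$.
\end{proposition}

\begin{proof}
By \eqref{eq:rate}, $\phi$ is continuous and increases to infinity. Define $v_p$ by $\phi(v_p)=p$. For $|X|\le p$ and $j\ge1$, \eqref{eq:rate} and \eqref{eq:tail} give $\PP(|K(X)|\ge jv_p)\le\e^{p(2-j^\alpha/3)}$. Hence
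\[
\E|K(X)|^p\le(Bv_p)^p,\qquad B=1+\sum_{j\ge1}(j+1)\e^{2-j^\alpha/3}.
\]
Apply Lemma~\ref{lem:moment} and let $\Lambda\uparrow\Zd$. This gives $\E_{\mu^+}|F-\E_{\mu^+}F|^{2p}\le(2Bv_p)^p$ whenever $\|\delta(F)\|_2\le1$. If $u^2\ge2\e B$, take $p=\lfloor\phi(u^2/(2\e B))\rfloor$. Markov's inequality yields
\[
\mu^+\big\{|F-\E_{\mu^+}F|\ge u\big\}\le\e^{-p}\le\exp\Big(1-\frac{\phi(u^2)}{2\e B}\Big).
\]
For smaller $u$, the last expression is at least $1$.
\end{proof}

It remains to prove \eqref{eq:tail} for large $\beta$.

\subsection{A Peierls bound on dyadic cubes}\label{sec:peierls}

Let $M^*(\beta)=\E_{\mu^+}\sigma_0$. We use the classical fact that
\begin{equation}\label{eq:mag}
M^*(\beta)\to1\qquad(\beta\to\infty),
\end{equation}
which shows in particular that $\mu^+\ne\mu^-$ for large $\beta$. For $d\ge2$ it follows from Peierls' estimate and Griffiths' inequalities, since $J\ge1$ on nearest neighbors.

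For $d=1$ we have $J(x)\ge c|x|^{-1-s_0}$ with $s_0<1$, so $M^*(\beta_0)>0$ for some $\beta_0$ by \cite{Dys}. Let $\vartheta(\beta)$ be the percolation probability for independent bonds of probabilities $1-\e^{-\beta J(x-y)}$. The random-cluster comparison inequalities give $\vartheta(\beta)\le M^*(\beta)\le\vartheta(2\beta)$; see \cite{ACCN}. Superposing $k$ independent bond configurations gives $1-\vartheta(2k\beta_0)\le(1-\vartheta(2\beta_0))^k$, and \eqref{eq:mag} follows.

\begin{lemma}\label{lem:jensen}
Let $W=\sum_{\{x,y\}}w_{xy}\un_{\{\sigma_x\ne\sigma_y\}}$, where $0\le w_{xy}\le\beta J(x-y)$ and $\sum_{\{x,y\}} w_{xy}\le\overline W<\infty$. Then
\[
\E\,\e^W\le\exp\big((1-M^*(\beta/2))\,\overline W\big).
\]
\end{lemma}

\begin{proof}
The probability measure $\tilde\mu$ proportional to $\e^W\mu^+_\Lambda$ is a ferromagnet with plus boundary condition. Its couplings are $\beta J(x-y)-w_{xy}/2\ge\beta J(x-y)/2$. By Griffiths' inequalities, $\tilde\mu(\sigma_x=-1)\le(1-M^*(\beta/2))/2$ for all $x$. Hence $\E_{\tilde\mu}W\le(1-M^*(\beta/2))\overline W$. Finally, $\E\,\e^W=1/\E_{\tilde\mu}\e^{-W}\le\exp(\E_{\tilde\mu}W)$ by Jensen's inequality.
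\end{proof}

A dyadic cube of level $i$ is a set $2^iz+\{0,\dots,2^i-1\}^d$ with $z\in\Zd$. Let $\HH$ be the graph whose vertices are the dyadic cubes of all levels in case (L), and of level $0$ in case (S). Each cube is joined to its $2d$ neighbors of the same level and, in case (L), to its parent. From now on $i$ runs over the levels of $\HH$, so that $m_i2^{id}\ge1$.

The graph $\HH$ has bounded degree and two further properties, both standard in case (S).
\begin{itemize}
\item After removal of a finite set, all but finitely many vertices lie in one component. In case (L), all but finitely many vertical rays avoid the set, and they lead to high levels, which are intact.
\item Every cycle is a sum modulo $2$ of cycles of length at most $4$. In case (L), such cycles allow us to push horizontal edges upward until the given cycle lies in a single level, which is a copy of $\Zd$.
\end{itemize}

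A \emph{droplet} is a finite connected set $\cD$ of vertices of $\HH$ that has connected complement and contains a cube of level $0$. Let $B_i(\cD)\subset\Zd$ be the union of its cubes of level $i$. We call $B_0(\cD)$ its \emph{base}, and put $v_\cD=|B_0(\cD)|$. Let $\partial\cD$ be the set of cubes of $\cD$ that have a neighbor outside $\cD$, and let $n_i(\cD)$ be the number of those of level $i$. The energy of a droplet is
\[
\cE(\cD)=\sum_im_i\Big(|B_0(\cD)\setminus B_i(\cD)|+2^{id}n_i(\cD)\Big).
\]

\begin{lemma}\label{lem:geom}
Every droplet satisfies $\cE(\cD)\ge|\partial\cD|$ and $\cE(\cD)\ge\phi_m(v_\cD)/2$. The number of droplets with $|\partial\cD|=n$ whose base contains a given site is at most $C^n$, with $C=C(d)$.
\end{lemma}

\begin{proof}
The first inequality follows from $m_i2^{id}\ge1$. For the second, fix $i$ and write $v=v_\cD$. Either $|B_0\setminus B_i|\ge v/2$, or $\cD$ has $N\ge2^{-id}v/2$ cubes of level $i$. In the latter case, by the Loomis--Whitney inequality, these cubes meet at least $N^{1-1/d}$ rows in some coordinate direction. Each such row contains a cube of $\partial\cD$, so $2^{id}n_i\ge2^iv^{1-1/d}/2$. Summing over $i$ gives the inequality.

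To count droplets we use an argument of Tim\'ar \cite{Tim}. Split $\partial\cD$ into two nonempty parts, and split the edges leaving $\cD$ accordingly. Since $\cD$ and its complement are connected, some cycle uses exactly one edge of each class. Hence some cycle of length at most $4$ uses an odd number of edges of the first class. It must then also use one of the second class. This shows that $\partial\cD$ is connected by steps of length at most $2$ in $\HH$.

Let $x\in B_0(\cD)$. Then $\partial\cD$ contains cubes $\{x+ae_1\}$ and $\{x-be_1\}$ with $a,b\ge0$. They are joined by a path of length at most $2n$, whose cubes have side at most $4^n$. Thus $a\le(2n+1)4^n$. Given $a$, there are at most $C^n$ choices for $\partial\cD$ and for the edges leaving $\cD$, because $\HH$ has bounded degree. These edges determine $\cD$.
\end{proof}

Given $\sigma$, call a cube \emph{heavy} if at least half of its spins equal $-1$. There are finitely many heavy cubes. The \emph{hull} of a connected component $\mathcal C$ of heavy cubes is the complement of the infinite component of $\HH\setminus\mathcal C$. It is finite and connected, and has connected complement.

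Two hulls are nested or disjoint. Indeed, if one component meets the hull of the other, it lies in that hull, and so does its own hull. Otherwise each hull avoids the other component and, being connected, lies outside the other hull. Let $\mathscr D(\sigma)$ be the family of maximal hulls with nonempty base. It consists of disjoint droplets, whose bases cover $\{x:\sigma_x=-1\}$.

\begin{proposition}\label{prop:peierls}
There is $c_0=c_0(d)>0$ such that, for large $\beta$ and all pairwise disjoint droplets $\cD_1,\dots,\cD_k$,
\[
\PP\big(\cD_1,\dots,\cD_k\in\mathscr D(\sigma)\big)\le\prod_{j=1}^kq(\cD_j),\qquad q(\cD)=\e^{-c_0\beta\cE(\cD)} .
\]
\end{proposition}

\begin{proof}
Let $\cF=\bigcup_j\partial\cD_j$, and let $3Q$ be the cube with the same center as $Q$ and three times its side. On the event considered, each $Q\in\cF$ is heavy and has a neighbor that is not. This neighbor lies in $3Q$ and has volume at least $2^{-d}|Q|$. Therefore
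\begin{equation}\label{eq:mixed}
3Q\text{ contains at least $\varepsilon_0|3Q|$ spins of each sign, where }\varepsilon_0=6^{-d}/2 .
\end{equation}

Let $U_i$ be the union of the cubes of $\cF$ of level at most $i$. It contains $B_0(\cD_j)\setminus B_i(\cD_j)$, because the vertical ray above a site of this set leaves $\cD_j$ at a cube of level less than $i$. It also contains the cubes of $\partial\cD_j$ of level $i$. As the droplets are disjoint,
\[
\sum_im_i|U_i|\ge\frac12\sum_j\cE(\cD_j).
\]
By Vitali's covering lemma, the cubes of $\cF$ of level at most $i$ have a subfamily $\cF_i$ such that the cubes $3Q$, $Q\in\cF_i$, are disjoint and have total volume at least $3^{-d}|U_i|$. Let $Q^{(i)}$ be the cube of level $i$ containing $Q$, and put
\[
W=\frac\beta2\sum_im_i2^{-id}\sum_{Q\in\cF_i}\ \sum_{x\in3Q}\ \sum_{y\in Q^{(i)}}\un_{\{\sigma_x\ne\sigma_y\}},
\qquad
\overline W=\frac\beta2\sum_im_i\sum_{Q\in\cF_i}|3Q| .
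\]
For each $i$, an ordered pair $(x,y)$ occurs at most once, and only if $\|x-y\|<2^{i+1}$. Since $J\ge J_m$, Lemma~\ref{lem:jensen} applies. With \eqref{eq:mag}, it gives $\E\,\e^W\le\e^{\varepsilon_0\overline W/2}$ for large $\beta$.

On the other hand, \eqref{eq:mixed} forces $W\ge\varepsilon_0\overline W$, whatever the spins $\sigma_y$ are. So the probability is at most $\e^{-\varepsilon_0\overline W/2}$. Since $\overline W\ge\frac14 3^{-d}\beta\sum_j\cE(\cD_j)$, the proposition follows.
\end{proof}

\subsection{The Peierls bound implies small clusters}\label{sec:tree}

A cluster can pass from one droplet to another through long open pairs. We control this by a tree expansion. Let $\Delta=1+4\beta\sum_xJ(x)$.

Since $v^\alpha\le\phi(v)\le C\phi_m(v)$, Lemma~\ref{lem:geom} gives $v_\cD\e^{2\phi(v_\cD)}\le\e^{C\cE(\cD)}$, with $C$ independent of $\beta$. By the same lemma, the sum below is exponentially small in $\beta$. Thus, for large $\beta$ and all $x$,
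\begin{equation}\label{eq:small}
\sum_{\cD:\ x\in B_0(\cD)}2v_\cD\,\e^{2\phi(v_\cD)}q(\cD)\le\frac1\Delta .
\end{equation}

Two disjoint droplets are \emph{linked} if an open pair joins their bases. This has probability at most
\[
\ell(\cD,\cD')=4\beta\sum_{x\in B_0(\cD)}\ \sum_{y\in B_0(\cD')}J(x-y).
\]
Fix a finite nonempty set $X$. Start from the droplets of $\mathscr D(\sigma)$ whose bases meet $X$, and follow links within $\mathscr D(\sigma)$. Let $N(\sigma)$ be the sum of $v_\cD$ over the droplets reached.

\begin{lemma}\label{lem:tree}
For large $\beta$ and all $v\ge1$, we have $\PP(N(\sigma)\ge v)\le\e^{|X|-\phi(v)}$.
\end{lemma}

\begin{proof}
Put $z=\phi(v)/v\le1$ and $h(\cD)=z\min(v_\cD,v)$. By \eqref{eq:rate}, $h(\cD)\le\phi(v_\cD)$. Call $\cD$ \emph{small} if $v_\cD<v$. Repeat the exploration, following links out of small droplets only, and let $\mathscr R$ be the family reached. If $N(\sigma)\ge v$, then either $\mathscr R$ contains a droplet that is not small, or the two explorations agree. In both cases $\sum_{\cD\in\mathscr R}h(\cD)\ge\phi(v)$. It therefore suffices to prove that
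\begin{equation}\label{eq:mgf}
\E\prod_{\cD\in\mathscr R}\e^{h(\cD)}=\E\sum_{\mathscr M\subset\mathscr R}\ \prod_{\cD\in\mathscr M}\big(\e^{h(\cD)}-1\big)\le\e^{|X|}.
\end{equation}

Given $\mathscr M\subset\mathscr R$, mark its elements and keep only them and their ancestors in the exploration forest. The result is a rooted forest of disjoint droplets with three properties: the bases of the roots meet $X$, only small droplets have children, and every childless droplet is marked.

Give any marked forest with these properties a weight, which is the product of $q(\cD)$ over its vertices, of $\ell(\cD,\cD')$ over its edges, and of $\e^{h(\cD)}-1$ over its marked vertices. Distinct edges of the forest involve disjoint sets of pairs, and the open pairs are independent of $\sigma$. By Proposition~\ref{prop:peierls}, the expectation in \eqref{eq:mgf} is at most the total weight of these forests.

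Let $T_n(\cD)$ be the total weight of the marked trees with root $\cD$ and at most $n$ generations that have the last two properties, with $T_0=0$. We claim that
\begin{equation}\label{eq:induct}
\sum_{\cD:\ x\in B_0(\cD)}T_n(\cD)\le\frac z\Delta\qquad\text{for all }x\text{ and }n.
\end{equation}
Assume this for $n$. Then $\sum_{\cD'}\ell(\cD,\cD')T_n(\cD')\le zv_\cD$. If $\cD$ is small, we choose whether to mark it and we choose its children, excluding the unmarked childless root. This gives
\[
T_{n+1}(\cD)\le q(\cD)\Big(\e^{h(\cD)}\prod_{\cD'}\big(1+\ell(\cD,\cD')T_n(\cD')\big)-1\Big)\le q(\cD)\big(\e^{2h(\cD)}-1\big).
\]
Otherwise $T_{n+1}(\cD)=q(\cD)(\e^{h(\cD)}-1)$. In both cases $T_{n+1}(\cD)\le2zv_\cD\e^{2\phi(v_\cD)}q(\cD)$, and \eqref{eq:small} gives \eqref{eq:induct} for $n+1$.

The total weight of the forests is at most $\prod_\cD(1+\sup_nT_n(\cD))$, where the product is over the droplets whose bases meet $X$. By \eqref{eq:induct} and monotone convergence, this is at most $\e^{|X|}$.
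\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ferro}]
On a cluster with more than one site, $t$ is constant and nonzero. Such a cluster lies entirely in $\{\sigma=-1\}$ or entirely in $\{\sigma'=-1\}$. Hence
\[
|K(X)|\le|X|+N(\sigma)+N(\sigma').
\]
If $|X|\ge v/3$, then \eqref{eq:tail} is trivial. Otherwise $v>3$, and Lemma~\ref{lem:tree} gives
\[
\PP(|K(X)|\ge v)\le2\e^{|X|-\phi(v/3)}\le\e^{2|X|-\phi(v)/3}.
\]
Proposition~\ref{prop:conc} and \eqref{eq:mag} complete the proof.
\end{proof}

\section{Uniqueness among all Gibbs measures via relative entropy}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Set $s=1$ in case (ii). In both cases $\tau(r)=O(r^{-s})$, $\sum_{r\le R}\tau(r)=O(R^{1-s})$ and $s\ge d/2$.

Let $\mu$ be a Gibbs measure satisfying $\CB(u^\rho)$, and let $\nu$ be any Gibbs measure. Let $g_n$ be the density of $\nu$ with respect to $\mu$ on $\mathfrak B_{\Lambda_n}$, and let $H_n=\E_\nu\log g_n$ be the relative entropy. It is nonnegative and nondecreasing in $n$. By \eqref{eq:compare}, $H_n\le4b_n=O(n^d)$. We show that $H_n=0$ for all $n$.

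Write the marginals of $\mu$ and $\nu$ on $\Lambda_n$ as mixtures of the measures $\gamma_{\Lambda_n}(\cdot|\eta)$. The terms $\Phi_A$ with $A\subset\Lambda_n$ cancel in their ratio, so
\[
\delta_x(\log g_n)\le4\tau(n+1-\|x\|)\qquad(x\in\Lambda_n).
\]
For integers $N\ge1$ and $k\ge2$, put $F=\sum_{n=N}^{kN}n^{-1}\log g_n$. Since $\E_\mu\log g_n\le0$,
\begin{equation}\label{eq:low1}
\E_\nu F-\E_\mu F\ge H_N\log k .
\end{equation}
For $x\in\Lambda_{kN}$, let $R=\max(N,\|x\|)$. Separating the terms with $n\le2R$ from the others gives
\[
\delta_x(F)\le\frac4R\sum_{r=1}^{2R+1}\tau(r)+4\sum_{n>2R}\frac{\tau(n/2)}n\le CR^{-s}.
\]
Consequently,
\begin{equation}\label{eq:low2}
\|\delta(F)\|_2^2\le C\log k\quad\text{if }s=d/2,\qquad
\|\delta(F)\|_2^2\le CN^{d-2s}\quad\text{if }s>d/2 .
\end{equation}

If $F$ is constant, \eqref{eq:low1} gives $H_N=0$. Otherwise let $G=(F-\E_\mu F)/\|\delta(F)\|_2$. Integrating \eqref{eq:CB} gives $\E_\mu\exp(c|G|^\rho)\le C$. The entropy inequality $\E_\nu f\le H_{kN}+\log\E_\mu\e^f$, valid for $\mathfrak B_{\Lambda_{kN}}$-measurable $f$, then yields
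\begin{equation}\label{eq:low3}
\E_\nu|G|^\rho\le C(1+H_{kN}).
\end{equation}

Suppose first that $s=d/2$, so that $\rho>1$. By \eqref{eq:low1}--\eqref{eq:low3},
\[
H_N\le C(\log k)^{-1/2}(1+H_{kN})^{1/\rho}.
\]
If $H_N$ were unbounded, the case $k=2$ would give $H_{2N}/H_N\to\infty$, which is incompatible with polynomial growth. So $H_N$ is bounded, and letting $k\to\infty$ gives $H_N=0$.

Suppose next that $d=1$ and $s>1/2$. We may decrease $\rho$ so that $2-2s<\rho\le1$. Take $k=2$. Since $|G|\le|\Lambda_{2N}|^{1/2}$, we have $|G|\le CN^{(1-\rho)/2}|G|^\rho$. Hence
\[
H_N\le CN^{1-s-\rho/2}(1+H_{2N}),
\]
and the exponent is negative. If some $H_N$ were positive, we would again get $H_{2N}/H_N\to\infty$. Thus $\nu=\mu$ in all cases.

The Dyson model of Section~\ref{sec:ferro} shows that (i) fails for $\rho=2-2s$. Case (S) of Theorem~\ref{thm:ferro} shows that (ii) fails for $\rho=1$.
\end{proof}

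\appendix
\section{Appendix}

\subsection{Two lemmas on rates}

\begin{lemma}\label{lem:major}
Let $f:[1,\infty)\to(0,\infty)$ be such that $f(v)/v$ is nonincreasing and tends to $0$. Then $f=O(\phi)$ for some rate $\phi$.
\end{lemma}

\begin{proof}
We may assume that $f(1)=1$. Take $\alpha=1/2$ if $d=1$, and put $\phi(v)=\sup_{1\le w\le v}f(w)(v/w)^\alpha$. Then $\phi\ge f$, and the lower bound in \eqref{eq:rate} is clear. In the supremum defining $\phi(\lambda v)$, the terms with $w\le v$ are at most $\lambda^\alpha\phi(v)$. The others are at most $f(v)(w/v)^{1-\alpha}\lambda^\alpha\le\lambda\phi(v)$. Finally, $\phi(v)/v=\sup_{w\le v}(f(w)/w)(w/v)^{1-\alpha}$ tends to $0$.
\end{proof}

\begin{lemma}\label{lem:repr}
For every rate $\phi$ there is a summable sequence $m$ satisfying (L) such that $c\phi\le\phi_m\le C\phi$.
\end{lemma}

\begin{proof}
Let $h(r)=\phi(r^d)/r^{d-1}$ for $r\ge1$. By \eqref{eq:rate}, $h$ is nondecreasing and $h(r)/r$ is nonincreasing. The function $\bar h(r)=\inf_{y\ge1}h(y)(1+r/y)$ is concave, nonnegative and nondecreasing on $[0,\infty)$, and $h\le\bar h\le2h$ on $[1,\infty)$.

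Interpolate linearly between the value $0$ at $0$ and the values $\bar h(2^i)$ at $2^i$, $i\ge0$. The resulting function is concave, and is comparable to $h$ on $[1,\infty)$. Its successive slopes $a_0\ge a_1\ge\cdots$ tend to $0$, because $h(r)=o(r)$. It therefore equals $\sum_i(a_i-a_{i+1})\min(r,2^i)$.

Put $m_i=a_i-a_{i+1}+2^{-is_0}$, with $s_0=d$ if $d\ge2$ and $s_0=1-\alpha\in(0,1)$ if $d=1$. The additional sum $\sum_i2^{-is_0}\min(r,2^i)$ is $O(1)$ if $d\ge2$, and $O(r^\alpha)$ if $d=1$. In both cases it is $O(h(r))$. Multiplying by $r^{d-1}$ and setting $v=r^d$ gives the claim.
\end{proof}

\subsection{Concentration for the gauge theory}\label{app:gauge1}

We identify $\mathbb F_2$-valued functions with their supports. For a function $\lambda$ on sites, put $\nabla\lambda(\{x,y\})=\lambda(x)+\lambda(y)$. A set of plaquettes is \emph{closed} if it contains an even number of faces of every unit cube. Two plaquettes are adjacent if they are faces of a common unit cube, so that the components of a closed set are closed.

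We use the discrete Poincar\'e lemma in two forms. A function on edges with zero curl is a gradient. A closed set of plaquettes in the interior of a box is the curl of a function supported in the interior of that box.

It follows that, under $\mu_N$, the set $z=\curl\sigma$ ranges over the closed sets inside $(-N,N)^3$, with weight $\e^{-\beta|z|}$. A given set $K$ is a component of $z$ with probability at most $\e^{-\beta|K|}$, as one sees by erasing it. Summing over $K$ and letting $N\to\infty$, we get, for large $\beta$ and every plaquette $P$,
\begin{equation}\label{eq:loops}
\mu\{P\text{ lies in a component of $z$ with at least $n$ plaquettes}\}\le\e^{-n}.
\end{equation}

A function is \emph{gauge invariant} if it is unchanged when a gradient is added to $\sigma$.

\begin{lemma}\label{lem:fill}
Let $F$ be local and gauge invariant, with $\|\delta(F)\|_2\le1$. Let $\chi$ be a finite set of edges, and let $n=|\curl\chi|$. Then $|F(\sigma+\chi)-F(\sigma)|\le C\sqrt n\,\log(2+n)$ for all $\sigma$.
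\end{lemma}

\begin{proof}
We may assume that $n\ge1$. Apply the Poincar\'e lemma to each component of $\curl\chi$. After adding a gradient to $\chi$, we then have $|\chi|\le Cn^3$. Let $M$ be the least power of $2$ with $M\ge n^3$, and let $\xi$ be uniform in $\{0,\dots,M-1\}^3$.

For a triple $(R_1,R_2,R_3)$ of powers of $2$, all at most $M$, let $\pi$ round the $i$th coordinate down to $\xi_i+R_i\Z$. Let $\chi_\pi(\{x,y\})$ be the sum of $\chi$ along the straight segment from $\pi x$ to $\pi y$. For the triple $(1,1,1)$ we have $\chi_\pi=\chi$. We pass from this triple to $(M,M,M)$ by doubling the three entries in turn.

Consider one step, from $\pi$ to $\pi'$, in which the $i$th entry is doubled. All the entries involved lie in $\{R,2R\}$ for some $R$. Let $\lambda(x)$ be the sum of $\chi$ along the segment from $\pi x$ to $\pi'x$, and put $\zeta=\chi_\pi+\chi_{\pi'}+\nabla\lambda$. Then $\zeta(\{x,y\})$ is the sum of $\chi$ around the closed path with corners $\pi x,\pi y,\pi'y,\pi'x$. It vanishes if $\{x,y\}$ is parallel to $e_i$. Otherwise it is the sum of $\curl\chi$ over the rectangle with these corners.

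The rectangle is degenerate unless $\pi x\ne\pi y$, which has probability at most $1/R$. A given plaquette lies in such a rectangle only if its normal coordinate is on the grid, which also has probability at most $1/R$. In that case it lies in the rectangles of at most $4R^2$ edges. The probabilities $p(e)=\PP(e\in\zeta)$ thus satisfy
\[
\max_ep(e)\le1/R,\qquad\sum_ep(e)\le4Rn,\qquad\text{and so}\qquad\sum_ep(e)^2\le4n .
\]
For the final function $\chi_\pi$, at the triple $(M,M,M)$, the same count gives $\max_ep(e)\le1/M$ and $\sum_ep(e)\le|\chi|$. So $\sum_ep(e)^2\le C$ in that case.

Up to a gradient, $\chi$ is the sum of these $O(\log(2+n))$ random sets. By gauge invariance, $|F(\sigma+\chi)-F(\sigma)|$ is at most the sum, over these sets and over their edges $e$, of the oscillation of $F$ at the site carrying $e$. Averaging over $\xi$ and applying Cauchy--Schwarz to each set proves the lemma.
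\end{proof}

\begin{proof}[Proof of the concentration bound in Theorem~\ref{thm:gauge}]
Let $\|\delta(F)\|_2\le1$, and let $\bar F(\sigma)$ be the average of $F(\sigma+\nabla\lambda)$ over independent uniform values $\lambda(x)$. The measure $\mu$ is invariant under adding the gradient of a finitely supported function. The oscillations of $\lambda\mapsto F(\sigma+\nabla\lambda)$ have $\ell^2$-norm at most $4$. By McDiarmid's inequality, $\mu\{|F-\bar F|\ge u\}\le2\e^{-u^2/8}$. Since $\|\delta(\bar F)\|_2\le1$, we may assume that $F$ is gauge invariant. Under $\mu_N$ it is then a function $f$ of $z$.

Let $z,z'$ be independent copies under $\mu_N$, and put $G=f(z)-f(z')$. Call \emph{clusters} the components of $z\cup z'$. Erasing $z$ and $z'$ on distinct sets $K_1,\dots,K_k$ shows that these are all clusters with probability at most $\prod_j(3\e^{-\beta})^{|K_j|}$.

Exchanging $z$ and $z'$ on each cluster, independently with probability $1/2$, preserves their joint law. As a function of these exchanges, $G$ has mean zero by symmetry. For a connected set $K$, let $B_K$ be the smallest lattice box containing $K$ in its interior, and put $a_K=\sum_{x\in B_K}\delta_x(F)$. By the Poincar\'e lemma, an exchange on $K$ changes $G$ by at most $2a_K$. Since $|B_K|\le C|K|^3$, Cauchy--Schwarz gives, for large $\beta$,
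\[
\sum_K(3\e^{1-\beta})^{|K|}a_K^2\le\sum_x\delta_x(F)^2\sum_{K:\,x\in B_K}|B_K|(3\e^{1-\beta})^{|K|}\le1 .
\]

Fix $r\ge1$. Call $K$ \emph{big} if $ra_K^2>1$. Put $y_K=|K|$ if $K$ is big, and $y_K=ra_K^2$ otherwise. In both cases $\e^{y_K}-1\le ra_K^2\e^{|K|}$. The sum $Y$ of $y_K$ over the clusters therefore satisfies
\[
\E\,\e^Y\le\exp\Big(\sum_K(3\e^{-\beta})^{|K|}(\e^{y_K}-1)\Big)\le\e^r ,
\]
so that $\PP(Y>2r)\le\e^{-r}$.

Suppose that $Y\le2r$. The big clusters then have at most $2r$ plaquettes in total. By Lemma~\ref{lem:fill}, any set of exchanges on them changes $G$ by at most $C\sqrt r\log(2+r)$. The conditional mean of $G$ given these exchanges is bounded by the same quantity. The other clusters satisfy $\sum a_K^2\le2$. By McDiarmid's inequality, $G$ is within $2\sqrt r$ of that conditional mean with probability at least $1-2\e^{-r}$. Thus
\[
\PP\big(|G|>C\sqrt r\log(2+r)\big)\le3\e^{-r}\qquad(r\ge1).
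\]
For $1\le\rho<2$ this gives $\E\exp(c|G|^\rho)\le C$, uniformly in $F$ and $N$. By Jensen's inequality the same bound holds for $F-\E_{\mu_N}F$. Letting $N\to\infty$ proves $\CB(u^\rho)$, and smaller values of $\rho$ follow.
\end{proof}

\subsection{Failure of the Gaussian bound for the gauge theory}\label{app:gauge2}

We insert a large loop of flux, and detect it from many distances at once.

\begin{proof}[End of the proof of Theorem~\ref{thm:gauge}]
Let $L$ be large. Let $\chi_0$ be the set of edges $\{x,x+e_3\}$ with $x_3=0$ and $|x_1|,|x_2|\le10L$. Its curl is a ring of $O(L)$ plaquettes. Let $T_r$ be the set of sites within distance $r$ of a vertex of this ring.

Let $\nu$ be the law of $\sigma+\chi_0$ when $\sigma$ has law $\mu$. Its density $g$ with respect to $\mu$ is $\mathfrak B_{T_0}$-measurable and is at most $\e^{CL}$. Its density on $\mathfrak B_{T_r^c}$ is $g_r=\gamma_{T_r}(g|\cdot)$. We first show that
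\begin{equation}\label{eq:detect}
\E_\nu\log g_L\ge cL .
\end{equation}

Let $\mathcal P$ be the set of plaquettes with a vertex in $T_{L+1}$. For a small fixed $\varepsilon>0$, let $A$ be the event that every component of $\curl\sigma$ meeting $\mathcal P$ has at most $\varepsilon L$ plaquettes. By \eqref{eq:loops}, $\mu(A^c)\le CL^3\e^{-\varepsilon L}$. Let $A'\in\mathfrak B_{T_L^c}$ be the set of $\sigma$ such that $\sigma+\chi_0$ agrees off $T_L$ with an element of $A$. Then $\nu(A')\ge\mu(A)$.

We claim that $A\cap A'=\emptyset$. Otherwise there are $\sigma,\sigma'\in A$ with $\sigma+\sigma'=\chi_0+\chi_1$, where $\chi_1$ is carried by $T_L$. Their curls $z,z'$ differ only on plaquettes that lie in $\mathcal P$ together with all their neighbors. So $z$ and $z'$ have the same components avoiding $\mathcal P$, and $z+z'$ is the sum of their components meeting $\mathcal P$. These have size at most $\varepsilon L$. If $\varepsilon$ is small enough, the Poincar\'e lemma gives $z+z'=\curl\chi_2$ with $\chi_2$ carried by $T_{2L}$.

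Then $\chi_0+\chi_1+\chi_2$ has zero curl, so it sums to zero around every closed path. But the boundary of the rectangle $[0,20L]\times\{0\}\times[-10L,10L]$ avoids $T_{2L}$ and contains exactly one edge of $\chi_0$. This contradiction proves the claim. It follows that $\mu(A')\le\mu(A^c)$, and the inequality
\[
\E_\nu\log g_L\ge\nu(A')\log\frac1{\mu(A')}-\log2
\]
gives \eqref{eq:detect}.

Now put $F=\sum_{r=1}^Lr^{-1}\log g_r$. Relative entropy increases with the $\sigma$-algebra, so $\E_\nu\log g_r\ge cL$ for all $r\le L$. Also $\E_\mu\log g_r\le0$. Hence
\begin{equation}\label{eq:shift}
\E_\nu F-\E_\mu F\ge cL\log L .
\end{equation}
The interaction has range one. So $\log g_r$ depends only on the $O(rL)$ sites of $T_{r+1}\setminus T_r$, and its oscillations are bounded by a constant depending on $\beta$. Thus $\|\delta(F)\|_2^2\le CL\log L$.

If $\mu$ satisfied GCB, the entropy inequality would give, for all $y>0$,
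\[
y\,(\E_\nu F-\E_\mu F)\le\E_\nu\log g+Dy^2\|\delta(F)\|_2^2\le CL(1+y^2\log L).
\]
With $y=(\log L)^{-1/2}$, this yields $\E_\nu F-\E_\mu F\le CL\sqrt{\log L}$, which contradicts \eqref{eq:shift} for large $L$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACCN} M. Aizenman, J. T. Chayes, L. Chayes, C. M. Newman. Discontinuity of the magnetization in one-dimensional $1/|x-y|^2$ Ising and Potts models. \emph{J. Stat. Phys.} 50 (1988).

\bibitem{AN} M. Aizenman, C. M. Newman. Tree graph inequalities and critical behavior in percolation models. \emph{J. Stat. Phys.} 36 (1984).

\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BLP} J. Bricmont, J. L. Lebowitz, C.-E. Pfister. On the equivalence of boundary conditions. \emph{J. Stat. Phys.} 21 (1979).

\bibitem{CMR} L. Chayes, J. Machta, O. Redner. Graphical representations for Ising systems in external fields. \emph{J. Stat. Phys.} 93 (1998).

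\bibitem{CCKR} J.-R. Chazottes, P. Collet, C. K\"ulske, F. Redig. Concentration inequalities for random fields via coupling. \emph{Probab. Theory Related Fields} 137 (2007).

\bibitem{CCR} J.-R. Chazottes, P. Collet, F. Redig. Gaussian concentration, integral probability metrics, and coupling functionals for infinite lattice systems. arXiv:2603.17861 (2026).

\bibitem{CGT} J.-R. Chazottes, S. Gallo, D. Y. Takahashi. Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618 (2026).

\bibitem{CMRU} J.-R. Chazottes, J. Moles, F. Redig, E. Ugalde. Gaussian concentration and uniqueness of equilibrium states in lattice systems. \emph{J. Stat. Phys.} 181 (2020); arXiv:2006.05320.

\bibitem{CR} J.-R. Chazottes, F. Redig. Relative entropy, Gaussian concentration and uniqueness of equilibrium states. \emph{Entropy} 24 (2022); arXiv:2112.11326.

\bibitem{Dys} F. J. Dyson. Existence of a phase-transition in a one-dimensional Ising ferromagnet. \emph{Comm. Math. Phys.} 12 (1969).

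\bibitem{FF} H. Federer, W. H. Fleming. Normal and integral currents. \emph{Ann. of Math.} 72 (1960).

\bibitem{FO} H. F\"ollmer, M. Ort. Large deviations and surface entropy for Markov fields. \emph{Ast\'erisque} 157--158 (1988).

\bibitem{FV} S. Friedli, Y. Velenik. \emph{Statistical Mechanics of Lattice Systems}. Cambridge University Press, 2017.

\bibitem{FP} J. Fr\"ohlich, C.-E. Pfister. On the absence of spontaneous symmetry breaking and of crystalline ordering in two-dimensional systems. \emph{Comm. Math. Phys.} 81 (1981).

\bibitem{FS} J. Fr\"ohlich, T. Spencer. The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy. \emph{Comm. Math. Phys.} 84 (1982).

\bibitem{Geo} H.-O. Georgii. \emph{Gibbs Measures and Phase Transitions}, second edition. De Gruyter, 2011.

\bibitem{dHS} F. den Hollander, J. E. Steif. On the equivalence of certain ergodic properties for Gibbs states. \emph{Ergodic Theory Dynam. Systems} 20 (2000).

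\bibitem{Kul} C. K\"ulske. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. \emph{Comm. Math. Phys.} 239 (2003).

\bibitem{MS} K. Marton, P. C. Shields. The positive-divergence and blowing-up properties. \emph{Israel J. Math.} 86 (1994).

\bibitem{Sch} R. H. Schonmann. Second order large deviation estimates for ferromagnetic systems in the phase coexistence region. \emph{Comm. Math. Phys.} 112 (1987).

\bibitem{She} S. Sheffield. Random surfaces. \emph{Ast\'erisque} 304 (2005).

\bibitem{Tim} \'A. Tim\'ar. Boundary-connectivity via graph theory. \emph{Proc. Amer. Math. Soc.} 141 (2013).

\bibitem{Weg} F. J. Wegner. Duality in generalized Ising models and phase transitions without local order parameters. \emph{J. Math. Phys.} 12 (1971).

\end{thebibliography}

\end{document}
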